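# On honest confidence balls for a density on $\mathbb R$

Claude

*Autonomous unpublished manuscript*

We ask how well the $L_p$ error of a density estimator on the real line can be certified from the data when nothing is assumed about the tails. Among confidence balls that are honest on a Hölder class of regularity $s$, we find the smallest expected radius on densities of regularity $r\ge s$. The result covers $1<p\le2$ for all $s>0$, and $2<p<\infty$ for $s\ge1$. It is exact up to constants, except for a logarithm at $p=2+1/(2s)$, and a single ball attains it for all $r$. The classical rule that balls adapt only up to $r=2s$ fails on $\mathbb R$. In $L_2$ the limit is $4s$ when $s\ge1/2$, and there is no limit at all if and only if $s\ge1$ and $p\le(4s+1)/(2s+1)$.

*Keywords:* adaptive confidence sets; nonparametric density estimation; unbounded support

## 1. Introduction

We observe independent real random variables $X_1,\dots,X_N$ with density $f$. Let $\mathcal F(s,L)$ be the set of densities on $\mathbb R$ such that
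$$
\|f\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}}\le L,\qquad k=\lceil s\rceil-1,
$$
and let $1<p<\infty$. Juditsky and Lambert-Lacroix (2004) showed that, up to a logarithmic factor, the minimax $L_p$ risk on this class is
$$
\varphi_s(N)=\max\{N^{-s(p-1)/(p(s+1))},\ N^{-s/(2s+1)}\}.
$$
For $p<2+1/s$ this is slower than the rate on a compact interval. Their estimator does not use $s$, so it becomes more accurate when $f$ happens to be smoother. Our question is whether the statistician can know that this has happened.

A *confidence ball* consists of an estimator $\hat f$ and a data-dependent radius $\hat R$. Fix $0<\alpha<1/2$. The ball is *honest* if
$$
\inf_{f\in\mathcal F(s,L)}P_f(\|\hat f-f\|_p\le\hat R)\ge1-\alpha .
$$
For $r\ge s$ and $L'>0$, put $\mathcal G_r=\mathcal F(s,L)\cap\mathcal F(r,L')$ and
$$
D_N(s,r)=\inf\ \sup_{f\in\mathcal G_r}\mathrm E_f\hat R,
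$$
where the infimum is over honest balls. A ball *adapts to* $r$ if its expected radius is $O(\varphi_r(N))$ uniformly on $\mathcal G_r$.

Our main result is as follows. Set
$$
\rho(N)=\begin{cases}
N^{-2s(p-1)/(p(s+1))}&\text{if }1<p\le\frac43+\frac1{3s},\\[2pt]
N^{-2s/(4s+1)}&\text{if }\frac43+\frac1{3s}\le p\le2+\frac1{2s},\\[2pt]
N^{-(2sp+1)/(2p(2s+1))}&\text{if }p\ge2+\frac1{2s}.
\end{cases}\tag{1}
$$
In each case this is the largest of the three expressions. Let $\bar\rho(N)=\rho(N)\ln N$ if $p=2+1/(2s)$, and $\bar\rho=\rho$ otherwise. If $p\le2$ or $s\ge1$, then
$$
c\max\{\varphi_r(N),\rho(N)\}\le D_N(s,r)\le C\max\{\varphi_r(N),\bar\rho(N)\},\tag{2}
$$
and one ball attains the upper bound for all $r$ and $L'$. Adaptation is therefore possible for $r<r^*$ and impossible for $r>r^*$, where
$$
r^*=\begin{cases}
\dfrac{2s}{(1-s)_+}&\text{if }1<p\le\frac43+\frac1{3s},\\[8pt]
\dfrac{2sp}{((2s+1)p-4s-1)_+}&\text{if }\frac43+\frac1{3s}\le p\le2+\frac1{2s},\\[8pt]
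\dfrac{2sp+1}{2p-2}&\text{if }p\ge2+\frac1{2s}.
\end{cases}\tag{3}
$$
A zero denominator means $r^*=\infty$. A finite endpoint $r^*$ is attained whenever $p\ne2+1/(2s)$.

We now compare this with earlier work.

**Remark 1.** On a compact domain, honest $L_2$ balls adapt up to twice the guaranteed regularity and no further; see Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013). Carpentier (2013) treated $L_p$ balls in Gaussian regression over Sobolev-type classes, and found the limit $sp/(p-1)$ for $p\ge2$. In the uniform norm there is no adaptation unless part of the class is removed (Low 1997; Hoffmann and Nickl 2011). An unbounded range of adaptation is known for the weaker Wasserstein loss in low dimension (Deo and Randrianarisoa 2023).

Point estimation without a support condition was developed further by Reynaud-Bouret *et al.* (2011) and Goldenshluger and Lepski (2014). Chhor and Carpentier (2021) obtained local rates for testing a specified Hölder density with possibly unbounded support. We know of no study of adaptive $L_p$ confidence balls in the zone $p<2+1/s$.

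**Remark 2.** By (3), the doubling rule $r^*=2s$ holds on $\mathbb R$ only at $p=2+1/(2s)$. For $p=2$ we obtain $r^*=2s/(1-s)$ if $s\le1/2$, and $r^*=4s$ if $s\ge1/2$. A ball that adapts to every $r\ge s$ exists if and only if
$$
s\ge1\quad\text{and}\quad p\le\frac{4s+1}{2s+1}.
$$
For instance, when $p\le5/3$, a known Lipschitz bound gives honest $L_p$ balls of optimal size at every higher regularity. No density has to be excluded and no self-similarity is assumed.

**Remark 3.** For $p>2$, some restriction on $s$ is necessary. Proposition 1 below shows that the upper bound in (2) can fail when $s$ is small and $p$ is large. We do not determine $D_N(s,r)$ for $p>2$ and $s<1$.

The following heuristic explains the wider range. A density can consist of about $h^{-(s+1)}$ bumps of width $h$ and height $h^s$. To estimate a bump we need an observation in it, that is, $Nh^{s+1}\gtrsim1$. To notice that such bumps exist we need only one pair of close observations, that is, $N^2h^{s+1}\gtrsim1$. As a result, unbounded support slows estimation for $p<2+1/r$, but affects $\rho$ only for $p<4/3+1/(3s)$.

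The difficulty is that close pairs are also abundant wherever $f$ is large. For $p=2$, the usual $U$-statistic with one bandwidth $h$ has bias up to $h^s$ and standard deviation up to $N^{-1}h^{-1/2}$. Balancing these gives the radius $N^{-s/(2s+1)}$, and hence only the range $r\le2s$. We instead inspect the residual coarsely where the data are dense and finely where they are sparse.

Section 2 contains the lower bounds. Section 3 treats $p\le2$ with linear centres, and Section 4 treats $p>2$ with nonlinear ones. All proofs are in Section 5.

## 2. Lower bound for the radius

**Theorem 1.** *For all $0<s\le r$ and $1<p<\infty$ there is $c>0$ such that, for $N$ large enough,*
$$
D_N(s,r)\ge c\max\{\varphi_r(N),\rho(N)\}.
$$

The term $\varphi_r$ comes from the construction of Juditsky and Lambert-Lacroix (2004). The term $\rho$ comes from the standard reduction to testing (Robins and van der Vaart 2006), with dense and sparse priors of the kind used by Ingster and Suslina (2003). For small $s$ there is a further obstruction.

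**Proposition 1.** *If $p>2$ and $s<r\le s+1/4$, then, for $N$ large enough,*
$$
D_N(s,r)\ge cN^{-4(sp+2r-2s)/(p(4r+4s+3))}.
$$

For $s=1/20$, $r=1/10$ and $p=10$, this bound is of order $N^{-1/15}$, whereas $\max\{\varphi_r(N),\rho(N)\}=N^{-9/110}$.

## 3. Balls around linear estimators

### 3.1. Piecewise polynomials

Fix an integer $M\ge s$. All intervals below are dyadic, and an interval of length $2^{-j}$ has *level* $j$. Let $P_I$ be the orthogonal projection of $L_2(I)$ onto polynomials of degree less than $M$, extended by zero outside $I$. Its kernel satisfies $|K_I(x,y)|\le C/|I|$. Put
$$
\mu_I=\int_If,\qquad \bar f_I=\mu_I/|I|,\qquad d_I=(P_{I^-}+P_{I^+}-P_I)f,
$$
where $I^\pm$ are the halves of $I$. For $f\in\mathcal F(s,L)$, Taylor's formula and the bound $|P_If|\le C\bar f_I$ give
$$
\sup_I|f-P_If|+\sup_I|d_I|\le C|I|^s,\qquad \sup_If\le C(\bar f_I+|I|^s).\tag{4}
$$
Hence, for $\kappa\ge1$,
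$$
\int_I|f-P_If|^\kappa+\int_I|d_I|^\kappa\le C\min\{|I|^{s\kappa+1},\ |I|^{s(\kappa-1)}\mu_I\}.\tag{5}
$$

Let $q=2\lceil p/2\rceil$ and $n=\lfloor N/(q+2)\rfloor$. Form disjoint subsamples of size $n$, numbered $b=-1,0,1,\dots,q$. Let $\nu_I$ be the number of points of subsample $0$ in $I$, and set
$$
\hat P_I^{(b)}(x)=\frac1n\sum_{X\text{ in subsample }b}K_I(x,X),\qquad
\hat d_I^{(b)}=\hat P^{(b)}_{I^-}+\hat P^{(b)}_{I^+}-\hat P^{(b)}_I .
$$

We write $\log$ for $\log_2$. To an integer $i\ge1$ we attach a candidate regularity $r_i$, defined by $2^{i(r_i+1)}=n$, and a candidate radius $\delta_i=\varphi_{r_i}(n)$. The set of candidates is
$$
\mathcal I=\Big\{i:\ \Big\lfloor\frac{\log n}{M+1}\Big\rfloor\le i\le\Big\lfloor\frac{\log n}{s+1}\Big\rfloor,\ \ \delta_i\ge\bar\rho(n)\Big\}.
$$
When $i$ is fixed we write $H=2^{-i}$ and $\tau=1/(nH)=H^{r_i}$.

### 3.2. Construction of the ball

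Let $1<p\le2$, so that $q=2$ and $\delta_i^p=\tau^{p-1}$.

**Algorithm 1.** *Carry out steps 1–3 for each $i\in\mathcal I$.*

1. *On each interval $J$ of length $H$, put $g_i=\hat P_J^{(0)}$.*
2. *Set $\varepsilon_J=\tau(1+\nu_J)^{1/p}$. Let $h_J$ be the largest power of $2$ not exceeding $\min\{H,\varepsilon_J^{1/s}\}$.*
3. *Compute*
$$
S_i=\sum_J\varepsilon_J^{p-2}\sum_{I\subset J,\ |I|=h_J}\int_I(\hat P_I^{(1)}-g_i)(\hat P_I^{(2)}-g_i).
$$
4. *For a constant $B$, put $R_i=B(|S_i|+\delta_i^p)^{1/p}$. Take as $(\hat f,\hat R)$ a pair $(g_i,R_i)$ with the smallest $R_i$.*

Only intervals containing an observation contribute to $S_i$, so the sum is finite.

**Theorem 2.** *Let $s>0$ and $1<p\le2$. There is $B=B(s,p,L,M,\alpha)$ such that the ball of Algorithm 1 is honest for $N$ large enough. For all $s\le r\le M$ and $L'>0$ it satisfies*
$$
\sup_{f\in\mathcal G_r}\mathrm E_f\hat R\le C\max\{\varphi_r(N),\rho(N)\}.
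$$

**Remark 4.** Estimating the squared error of a preliminary estimator on an independent sample is the method of Robins and van der Vaart (2006). Weights computed from pilot counts appear in discrete two-sample tests (Lam-Weil *et al.* 2022). Here the counts also set the resolution, and $\varepsilon_J$ is chosen so that the uninspected part of the error is $O(\delta_i)$ for every value of the sample.

## 4. Balls around nonlinear estimators

For $p>2$, linear estimators do not attain $\varphi_r$ (Juditsky and Lambert-Lacroix 2004, Theorem 3), so the centre needs a variable resolution too. We also need higher even powers to detect a few large errors. Let $s\ge1$ and $k=2\lfloor p/6\rfloor+2$. Then
$$
k>p/3,\qquad k=2\ \text{ if }p<6,\qquad k\le2p/3\ \text{ if }p\ge6.\tag{6}
$$

**Algorithm 2.** *Fix $\eta>0$. Carry out steps 1–4 for each $i\in\mathcal I$, writing $r=r_i$, $\delta=\delta_i$ and $m_I=(n|I|^{r+1})^2$.*

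1. *Call $J$ full if $|J|\le n^{-1/(2r+1)}$ and $1+\nu_J\ge m_J$. All intervals of length $H$ are full, so the maximal full intervals partition $\mathbb R$. Call them leaves. On a leaf $J$, put $g_i=\hat P_J^{(-1)}$ and $e_J=|J|^r$.*

2. *Call $I$ negligible if*
$$
|I|^{sp+1}\le\delta^p\nu_I/n\qquad\text{or}\qquad|I|^{s(p-1)}\le\delta^p.
$$
*Call $I$ active if it is contained in a leaf and in no negligible interval. Containment includes equality.*

3. *Let $j^*=(\log n)/(2s+1)$ if $p>2+1/(2s)$, and $j^*=s^{-1}\log(1/\delta)$ otherwise. For an active $I$ of level $j$, contained in a leaf of level $j'$, set*
$$
\sigma_I=\max\Big\{|I|^r,\frac{\sqrt{1+\nu_I}}{n|I|}\Big\},\qquad\varepsilon_I=\min\{\sigma_I,|I|^s\},
$$
$$
w_I=\min\{2^{\eta(j-j')},\ 2^{\eta|j-i|},\ 2^{\eta|j-j^*|},\ (\ln n)^{p-1}\}.
$$

4. *Compute*
$$
\begin{aligned}
S_i={}&\sum_{J\text{ leaf}}\ \sum_{a\in\{2,q\}}e_J^{p-a}\int_J\prod_{b=1}^a(\hat P_J^{(b)}-g_i)\\
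&+\sum_{I\text{ active}}w_I\Big[\varepsilon_I^{p-k}\int_I\prod_{b=1}^k\hat d_I^{(b)}+1_{\sigma_I<|I|^s}\,\varepsilon_I^{p-q}\int_I\prod_{b=1}^q\hat d_I^{(b)}\Big].
\end{aligned}
$$

5. *Select $(\hat f,\hat R)$ as in step 4 of Algorithm 1.*

**Theorem 3.** *Let $s\ge1$ and $2<p<\infty$. There are $\eta=\eta(s,p)$ and $B=B(s,p,L,M,\alpha)$ such that the ball of Algorithm 2 is honest for $N$ large enough. For all $s\le r\le M$ and $L'>0$ it satisfies*
$$
\sup_{f\in\mathcal G_r}\mathrm E_f\hat R\le C\max\{\varphi_r(N),\bar\rho(N)\}.
$$

**Corollary 1.** *If $p\le2$ or $s\ge1$, there is one sequence of balls, honest for $N$ large enough, that attains the upper bound in (2) for every $r\ge s$ and every $L'>0$.*

**Remark 5.** Step 1 uses the fact that the best local accuracy depends on the height of $f$; compare Patschkowski and Rohde (2016). Unbiased estimation of even powers was used for norms by Lepski *et al.* (1999), and moment statistics were used for $L_p$ balls by Carpentier (2013).

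For $s\ge1$ and $p\ge2+1/s$, the densities that give the lower bound vanish outside a fixed interval. The limit $(2sp+1)/(2p-2)$ therefore holds also for Hölder densities supported in a sufficiently long compact interval. It exceeds the limit $sp/(p-1)$ for the larger Sobolev-type classes.

## 5. Proofs

Throughout, $N$ is large and $c,C$ are positive constants depending on $s,p,L,M,\alpha$. In statements about $\mathcal G_r$ they may also depend on $r$ and $L'$. They never depend on $f$, $N$ or $i$. For a binomial variable $\nu$ with mean $\lambda$ we use the standard bounds
$$
P(\nu\le\lambda/2)\le e^{-\lambda/8},\qquad \mathrm Ee^{\nu}\le e^{2\lambda},\qquad \mathrm E\Big(\frac{1+\nu}{1+\lambda}\Big)^\kappa\le C_\kappa\quad(\kappa\in\mathbb R).\tag{7}
$$

### 5.1. Proof of Theorem 1

Let $\chi$ be a smooth compactly supported density equal to $1$ on $[0,1/2]$, and put $f_t(x)=t\chi(tx)$. There is $t_0>0$ such that $f_t\in\mathcal F(s,L/2)\cap\mathcal F(r,L'/2)$ for all $t\le t_0$.

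Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $h\le1$, $Q=\lfloor1/(2th)\rfloor$ and $A\le t/2$, define the densities
$$
f_{t,\theta}(x)=f_t(x)+A\sum_{l=1}^Q\theta_l\,\psi(x/h-l+1),\qquad\theta\in[-1,1]^Q.
$$
If $c_1$ is small, they belong to $\mathcal F(s,L)$ when $A\le c_1h^s$, and to $\mathcal G_r$ when $A\le c_1h^r$. Put $\gamma=A^2h\|\psi\|_2^2/t$.

*The term $\varphi_r$.* Take $A=c_1h^r$, and either $h=N^{-1/(2r+1)}$ and $t=t_0$, or $h=N^{-1/(r+1)}$ and $t=t_0h^r$. In both cases $Q\to\infty$ and $N\gamma\le c_1^2/t_0$.

By the Varshamov–Gilbert lemma, there are at least $2^{Q/8}$ vectors in $\{-1,1\}^Q$ whose densities are at mutual $L_p$ distance at least $2\Delta$, with $\Delta^p\asymp A^p/t$. The Kullback divergence of each sample law from that under $f_t$ is at most $NQ\gamma$. For small $c_1$, Fano's lemma (see Tsybakov 2009, Chapter 2) gives one of these densities under which $\|\hat f-f\|_p\ge\Delta$ with probability at least $3/4$. By honesty, $\hat R\ge\Delta$ with probability at least $1/4$. The two choices of $(h,t)$ give the two terms of $\varphi_r$.

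*The term $\rho$.* We use the following reduction.

**Lemma 1.** *Let $\pi_0$ and $\pi_1$ be priors on $\mathcal G_r$ and $\mathcal F(s,L)$ respectively, and let $\mathbf P_0,\mathbf P_1$ be the resulting laws of the sample. Suppose that $\|f-f_t\|_p\le\Delta/4$ $\pi_0$-almost surely, and that*
$$
\pi_1(\|f-f_t\|_p<\Delta)+\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le\tfrac12-\alpha .
$$
*Then $D_N(s,r)\ge(1-2\alpha)\Delta/8$.*

**Proof.** Let $E=\{\hat R<\Delta/4,\ \|\hat f-f_t\|_p<\Delta/2\}$. On $E$, the ball misses every $f$ with $\|f-f_t\|_p\ge\Delta$. Honesty under $\pi_1$ and the hypothesis therefore give $\mathbf P_0(E)\le1/2$. Under $\pi_0$, coverage together with $\hat R<\Delta/4$ implies $E$. Hence $\mathbf P_0(\hat R<\Delta/4)\le1/2+\alpha$. □

Let $\pi_0$ be the point mass at $f_t$. Take $A=c_1h^s$. Under $\pi_1$ let the $\theta_l$ be independent, equal to $\pm1$ with probability $\omega/2$ each and to $0$ otherwise. If $N\gamma\le1$, and $\theta'$ is an independent copy of $\theta$, then
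$$
1+\chi^2(\mathbf P_1,\mathbf P_0)=\mathrm E\Big(1+\gamma\sum_l\theta_l\theta_l'\Big)^N
\le\big(1+\omega^2(\cosh N\gamma-1)\big)^Q\le e^{Q\omega^2(N\gamma)^2}.
$$
We make three choices:
$$
\begin{array}{lll}
h=N^{-2/(s+1)},&t=t_0h^s,&\omega=1;\\
h=N^{-2/(4s+1)},&t=t_0,&\omega=1;\\
h=N^{-1/(2s+1)},&t=t_0,&\omega=h^{1/2}.
\end{array}
$$
In each case $N\gamma\le Cc_1^2$, $Q\omega^2(N\gamma)^2\le Cc_1^4$ and $Q\omega\to\infty$. With probability tending to one, at least $Q\omega/2$ coordinates of $\theta$ are non-zero. For small $c_1$, Lemma 1 thus applies with $\Delta^p\asymp\omega h^{sp}/t$. This gives the three expressions in (1). □

### 5.2. Proof of Proposition 1

Take $t=t_0$, $h=N^{-4/(4r+4s+3)}$, $A=c_1h^s$ and $\kappa=h^{r-s}$. Since $r\le s+1/4$, we have $N\gamma\le1$ for small $c_1$.

Under both priors the $\theta_l$ are independent. Under $\pi_0$ they equal $\pm\kappa$ with probability $1/4$ each. Under $\pi_1$ they equal $\pm1$ with probability $\kappa^2/4$ each. The remaining mass is at $0$. Thus $\pi_0$ is carried by $\mathcal G_r$, the first three moments agree, and all other moments differ by at most $\kappa^2$.

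Suppose first that the sample size is Poisson with mean $2N$. Both mixtures are then products over the supports of the bumps, with a common factor for the rest of the line. On one support, the likelihood ratios $\Lambda_\theta$ with respect to $\theta=0$ satisfy $\mathrm E_0\Lambda_\theta\Lambda_{\theta'}=e^{2N\gamma\theta\theta'}$. As $\pi_0$ gives mass $1/2$ to $\theta_l=0$, the $\chi^2$ divergence on that support is at most
$$
2\sum_{l\ge4}\frac{(2N\gamma)^l\kappa^4}{l!}\le C\kappa^4(N\gamma)^4 .
$$
Since $Q\kappa^4(N\gamma)^4\le Cc_1^8$, the total variation distance between the mixtures is as small as we wish. The Poisson sample contains at least $N$ points with probability tending to one, so the same holds for samples of size $N$.

Under $\pi_0$ we have $\|f-f_t\|_p\le C\kappa h^s$. Under $\pi_1$ this distance exceeds $\Delta=c\kappa^{2/p}h^s$ with probability tending to one, because $Q\kappa^2\to\infty$. As $p>2$, we have $\kappa=o(\kappa^{2/p})$, and Lemma 1 applies. □

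### 5.3. Reduction to three estimates

Let $\mathcal A$ be the $\sigma$-field generated by subsamples $-1$ and $0$. A *layer* of even degree $a\le q$ is a statistic
$$
U=\sum_Ic_I\int_I\prod_{b=1}^a\hat u_I^{(b)},
$$
in which the intervals $I$ are disjoint, the intervals and the weights $c_I\ge0$ are $\mathcal A$-measurable, and $\hat u_I^{(b)}$ is either $\hat d_I^{(b)}$ or $\hat P_I^{(b)}-g_i$. In the second case we require $g_i$ to be a polynomial on $I$.

Write $u_I=\mathrm E(\hat u_I^{(b)}\mid\mathcal A)$. The conditional mean $\bar U$ and the *noise level* $W$ of the layer are given by
$$
\bar U=\sum_Ic_I\int_Iu_I^a,\qquad W^2=\sum_Iz_I^2,\qquad z_I=c_I|I|\Big(\frac{\mu_I}{n|I|^2}\Big)^{a/2}.
$$
In Algorithm 1, $S_i$ is a single layer. In Algorithm 2 it is the sum of two layers on the leaves and two layers for each level of active intervals. Let $\bar S_i=\mathrm E(S_i\mid\mathcal A)\ge0$, and let $W_i$ be the sum of the noise levels of the layers of $S_i$.

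**Lemma 2.** $\ \mathrm E(|S_i-\bar S_i|\mid\mathcal A)\le CW_i^{1/q}(W_i+\bar S_i)^{1-1/q}$.

**Proof.** Condition on $\mathcal A$ and consider one layer. Let $\Gamma_I(x,y)$ be the kernel through which $\hat u_I^{(b)}$ depends on the empirical measure $F_n^{(b)}$ of subsample $b$. It vanishes outside $I\times I$ and is bounded by $C/|I|$.

Expanding the product writes $U-\bar U$ as a sum, over non-empty $T\subset\{1,\dots,a\}$, of the integrals of
$$
G_T(y)=\sum_Ic_I\int_Iu_I(x)^{a-|T|}\prod_{b\in T}\Gamma_I(x,y_b)\,dx
$$
against $\bigotimes_{b\in T}(F_n^{(b)}-f\,dy)$. Put $l=|T|$. The subsamples are independent, so this integral has second moment at most $n^{-l}\int G_T^2\,f^{\otimes l}$. The summands of $G_T$ have disjoint supports, and the last quantity is therefore at most
$$
C\sum_Ic_I^2|I|^2\sup_I|u_I|^{2(a-l)}\Big(\frac{\mu_I}{n|I|^2}\Big)^l .
$$

On each half of $I$, $u_I$ is a polynomial of degree less than $M$. Hence $c_I|I|\sup_I|u_I|^a\le Cy_I$, where $y_I=c_I\int_Iu_I^a$. By Hölder's inequality, the sum is at most
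$$
C\sum_Iz_I^{2l/a}y_I^{2-2l/a}\le CW^{2l/a}\bar U^{2-2l/a}\le CW^{2/q}(W+\bar U)^{2-2/q}.
$$
Take square roots, sum over $T$ and over the layers, and apply Hölder's inequality once more. □

We next record some properties of $\mathcal I$. Since $\varphi_s(n)/\bar\rho(n)\to\infty$, this set is a non-empty range of at most $\log n$ integers. On it $s\le r_i\le M+1$. With $x=1-i/\log n$ we have
$$
\delta_i=n^{-\min\{(1-1/p)x,\ x/(1+x)\}},
$$
and so
$$
2^{\min\{1-1/p,\,1/4\}}\le\delta_{i+1}/\delta_i\le2.\tag{8}
$$
For $s\le r\le M$, let $i(r)$ be the smallest $i\in\mathcal I$ with $i\ge\lfloor(\log n)/(r+1)\rfloor$. Then $r_{i(r)}\le r+C/\log n$ and
$$
\delta_{i(r)}\le\max\{\varphi_r(n),2\bar\rho(n)\}.\tag{9}
$$
In particular, for $f\in\mathcal G_r$ and $1/n\le|I|\le1$, the bounds (4) and (5) hold with $r_{i(r)}$ in place of $s$.

**Lemma 3.** *The conclusion of Theorem 2 or Theorem 3 follows from the three estimates below.*

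* **(A)** *For $f\in\mathcal F(s,L)$ and $i\in\mathcal I$, $\ \|f-g_i\|_p^p\le C(\bar S_i+\delta_i^p)$.*
* **(B)** *For $f\in\mathcal F(s,L)$ and $i\in\mathcal I$, $\ W_i^2\le\xi_i\,\delta_i^p(\delta_i^p+\bar S_i)$, where $\mathrm E\xi_i\le C(\bar\rho(n)/\delta_i+n^{-c})$.*
* **(C)** *For $f\in\mathcal G_r$ and $i=i(r)$, $\ \mathrm E\bar S_i\le C\delta_i^p$.*

**Proof.** For $D\ge1$, let $E_i=\{|S_i-\bar S_i|>(\bar S_i+D\delta_i^p)/2\}$. Lemma 2, Markov's inequality and the trivial bound $P(E_i\mid\mathcal A)\le1$ give
$$
P(E_i\mid\mathcal A)\le C\Big(\frac{W_i}{\bar S_i+D\delta_i^p}\Big)^{1/q}\le C(\xi_i/D)^{1/(2q)} .
$$
By (B), (8) and Jensen's inequality, $\sum_{i\in\mathcal I}P(E_i)\le CD^{-1/(2q)}$. Choose $D$ so that this is at most $\alpha$.

Outside $E_i$ we have $\bar S_i\le2|S_i|+D\delta_i^p$. By (A), if $B$ is large then all the balls $(g_i,R_i)$ contain $f$ simultaneously with probability at least $1-\alpha$. The selected ball is therefore honest.

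Now let $f\in\mathcal G_r$ and $i=i(r)$. By (B), (C) and the Cauchy–Schwarz inequality, $\mathrm EW_i\le C\delta_i^p$. Lemma 2 then yields
$$
\mathrm E|S_i|\le C\,\mathrm E(W_i+\bar S_i)\le C\delta_i^p .
$$
Hence $\mathrm E\hat R\le\mathrm ER_i\le C\delta_i$, and (9) completes the proof. □

From now on we omit the index $i$, and $\rho$ stands for $\rho(n)$.

### 5.4. Proof of Theorem 2

Let $u$ be the function equal to $P_If-g$ on each interval $I$ of step 3. Then $\bar S=\sum_J\varepsilon_J^{p-2}\int_Ju^2$.

*Proof of* (A). Since $p\le2$,
$$
|u|^p\le\varepsilon_J^{p-2}u^2+\varepsilon_J^{p-1}\min\{|u|,\varepsilon_J\}.
$$
We also have $h_J^s\le\varepsilon_J$, so (5) gives
$$
\|f-g\|_p^p\le C\bar S+C\sum_J\varepsilon_J^{p-1}\min\Big\{\varepsilon_JH,\ \mu_J+\int_J|u|\Big\}.
$$
If $\nu_J=0$, then $g=0$ on $J$, $\varepsilon_J=\tau$ and $\int_J|u|\le C\mu_J$. The summand is then at most $C\tau^{p-1}\mu_J$. If $\nu_J\ge1$, it is at most $\varepsilon_J^pH\le2\tau^{p-1}\nu_J/n$. The sum is thus at most $C\tau^{p-1}=C\delta^p$.

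*Proof of* (B). Put $\bar\nu_J=\min\{\nu_J,1/\tau\}$. The number $\bar f_I\le L$ is the average of $g+u$ over $I$, and $|g|\le C\tau\nu_J$ on $J$. Therefore
$$
\bar f_I^2\le C\Big(\tau^2\bar\nu_J^2+h_J^{-1}\int_Iu^2\Big).
$$
Here $z_I=\varepsilon_J^{p-2}\bar f_I/n$, and $J$ contains $H/h_J$ intervals $I$. It follows that
$$
W^2\le C\sum_J\frac{\varepsilon_J^{2p-4}}{n^2h_J}\Big(\frac{\tau\bar\nu_J^2}{n}+\int_Ju^2\Big).\tag{10}
$$

Set $x_1=n^{-2}\tau^{-1-1/s}$ and $x_2=n^{-2}\delta^{-4-1/s}$. These are powers, with exponents greater than one, of the ratios of the first two expressions in (1) to $\delta$. As $\delta\ge\rho$, both are at most $\rho/\delta$.

Since $H^s\ge\tau$ and $\varepsilon_J\ge\tau$, we have $h_J\ge\tau^{1/s}/2$. Hence $\varepsilon_J^{p-2}/(n^2h_J)\le2x_1\delta^p$, and the integrals in (10) contribute at most $Cx_1\delta^p\bar S$.

The remaining terms vanish unless $\nu_J\ge1$. For these we use $\varepsilon_J\ge\tau\bar\nu_J^{1/p}$ and $1/h_J\le2/H+2\varepsilon_J^{-1/s}$. The term of $J$ is then at most
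$$
C\delta^{2p}\,\frac{\bar\nu_J}{n}\Big[\frac{\bar\nu_J^{\,3-4/p}}{n}+x_1\bar\nu_J^{\,3-4/p-1/(ps)}\Big].
$$
The first term in the bracket is at most $1/(n\tau)=H$. The second is monotone in $\bar\nu_J\in[1,1/\tau]$, and its values at the endpoints are $x_1$ and $x_2$. As $\sum_J\bar\nu_J\le n$, (B) holds with $\xi=C(\rho/\delta+H)$, where $H\le2n^{-1/(M+1)}$.

*Proof of* (C). The function $u$ is an orthogonal projection of $f-g$, so $\bar S\le\tau^{p-2}\|f-g\|_2^2$. By (5) with regularity $r_i$, the squared bias of $g$ on $J$ is at most $C\tau\mu_J$. Its integrated variance on $J$ is at most $C\mu_J/(nH)=C\tau\mu_J$. Thus $\mathrm E\bar S\le C\tau^{p-1}$. □

### 5.5. Proof of Theorem 3

In this subsection $r$ denotes $r_i\in[s,M+1]$. Note that $\delta^p\ge\tau^{p-1}$ and $\delta\ge n^{-r/(2r+1)}\ge n^{-1/2}$. The length $h$ of an active interval therefore satisfies
$$
1/n\le\delta^{p/(s(p-1))}<h\le n^{-1/(2r+1)}.\tag{11}
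$$
The constant $\eta$ is chosen small enough for the finitely many geometric series below to converge. Their ratios are bounded in terms of $s$ and $p$.

Put $Z_J=n\mu_J/m_J$, and let $Z(x)$ be this number for the leaf containing $x$.

**Lemma 4.** *Every leaf satisfies $e_J^p|J|Z_J\le\delta^p\mu_J$. Moreover,*
$$
\sum_{J\text{ leaf},\ |J|>H}e_J^p|J|\le2\delta^p,\qquad\sup_x\mathrm EZ(x)^\kappa\le C_\kappa\quad(\kappa\ge1).
$$

**Proof.** We have $e_J^p|J|=(m_J/n)\cdot n^{-1}|J|^{rp-2r-1}$. The last factor is monotone in $|J|$. It equals $\tau^{p-1}$ at $|J|=H$ and $n^{-rp/(2r+1)}$ at $|J|=n^{-1/(2r+1)}$. Hence $e_J^p|J|\le\delta^pm_J/n$, which gives the first claim. If $|J|>H$, then $m_J\ge2$ and so $\nu_J\ge m_J/2$. This gives the second.

A leaf of the greatest permitted length has $Z_J\le L/(n|J|^{2r+1})\le C$. Any other leaf has a parent that is not full, so $\nu_J\le C_0m_J$ with $C_0=2^{2r+2}$. If $Z_J>2C_0$, this event has probability at most $e^{-n\mu_J/8}$ by (7). Thus
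$$
\mathrm EZ(x)^\kappa\le C_\kappa+\sum_{J\ni x,\ |J|\ge H}m_J^{-\kappa}(n\mu_J)^\kappa e^{-n\mu_J/8}.
$$
The sum is bounded, because the numbers $m_J$ increase geometrically from $1$. □

**Lemma 5.** *Estimate* (A) *holds.*

**Proof.** Let $x$ lie in the leaf $J$, and let $I^*$ be the largest inactive subinterval of $J$ containing $x$. Telescoping gives, at $x$,
$$
f-g=(P_Jf-g)+\sum_{I\ni x,\ I\text{ active}}d_I+(f-P_{I^*}f).\tag{12}
$$

For the first term, use $|u|^p\le e_J^{p-2}u^2+e_J^{p-q}u^q$.

For the second, (11) shows that there are at most $\log n$ active levels. Hence $\sum_{I\ni x}w_I^{-1/(p-1)}\le C$, and Hölder's inequality gives $|\sum d_I|^p\le C\sum w_I|d_I|^p$. Furthermore,
$$
|d_I|^p\le C\big(\varepsilon_I^{p-k}d_I^k+1_{\sigma_I<|I|^s}\,\varepsilon_I^{p-q}d_I^q\big).
$$
When the indicator is $1$, this follows from $k\le p\le q$. Otherwise $\varepsilon_I=|I|^s$, and it follows from (4). The $p$th powers of the first two terms of (12) therefore have integral at most $C\bar S$.

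Finally, the intervals $I^*$ partition $\mathbb R$, and each lies in a maximal negligible interval $I'$. By (5), those lying in $I'$ contribute at most
$$
C\min\{|I'|^{sp+1},\ |I'|^{s(p-1)}\mu_{I'}\}\le C\delta^p(\nu_{I'}/n+\mu_{I'}).
$$
The intervals $I'$ are disjoint, so the total is at most $C\delta^p$. □

**Lemma 6.** *We have $(\mathrm EW^2)^{1/2}\le C\delta^p(\bar\rho(n)/\delta+n^{-c})$. Hence* (B) *holds with $\xi=W^2/\delta^{2p}$.*

**Proof.** By Minkowski's inequality, it suffices to sum the $L_2$ norms of the noise levels of the layers.

The leaf layer of degree $a$ has squared noise level $\sum_Je_J^{2p}|J|^2Z_J^a$. Since $e_J^p|J|\le\delta^pn^{-1/(2r+1)}$, Lemma 4 bounds its expectation by
$$
\delta^{2p}n^{-1/(2r+1)}\int f(x)\,\mathrm EZ(x)^{a-1}dx\le C\delta^{2p}n^{-c}.
$$

Next consider either layer of level $j$. Put $h=2^{-j}$ and
$$
\bar\varepsilon_j=\min\{(nh)^{-1/2},h^s\},\qquad\bar w_j=\min\{2^{\eta|j-j^*|},(\ln n)^{p-1}\}.
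$$
By (11) and the definition of $\sigma_I$,
$$
\varepsilon_I\le\bar\varepsilon_j\Big(1+\frac{\nu_I}{nh}\Big)^{1/2},\qquad\frac{\mu_I}{nh^2\sigma_I^2}\le\frac{n\mu_I}{1+\nu_I}.
$$
In the layer of degree $q$ we have $\varepsilon_I=\sigma_I$. Thus, in both layers,
$$
z_I\le\bar w_j\,h\,\bar\varepsilon_j^{\,p-k}\Big(\frac{\bar f_I}{nh}\Big)^{k/2}V_I\,1_{I\text{ active}},\qquad
V_I=\Big(1+\frac{\nu_I}{nh}\Big)^{q}\Big(1+\frac{n\mu_I}{1+\nu_I}\Big)^{q}.
$$
By (7), $\mathrm EV_I^4\le C$. We use the Cauchy–Schwarz inequality, $\bar f_I\le L$ and $\sum_I\bar f_I=1/h$. The noise level then has $L_2$ norm at most $C\bar w_jv_jt_j^{1/2}$, where
$$
v_j=h^{1/2}\,\bar\varepsilon_j^{\,p-k}(nh)^{-k/2},\qquad t_j=\sup_{|I|=h}\bar f_I\,P(I\text{ active})^{1/2}\le L .
$$
It remains to sum over $j$.

*Case $p>2+1/(2s)$.* Here
$$
v_j=\begin{cases}n^{-p/2}h^{-(p-1)/2}&\text{if }j\le j^*,\\ n^{-k/2}h^{s(p-k)-(k-1)/2}&\text{if }j\ge j^*.\end{cases}
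$$
The exponent of $h$ in the second line is positive, by (6), $s\ge1$ and the assumption on $p$. At $j=j^*$ both expressions equal $\rho^p$. Hence $v_j\le\rho^p2^{-c|j-j^*|}$, and the sum is at most $C\rho^p$.

*Case $p=2+1/(2s)$.* Now $k=2$ and $v_j\le1/n=\rho^p$. The sum is at most $C(\ln n)^p\rho^p=C\bar\rho(n)^p$.

*Case $p<2+1/(2s)$.* Here $k=2$ and $v_j\le n^{-1}h^{-\vartheta}$, where $\vartheta=1/2-s(p-2)\in(0,1/2)$. We claim that
$$
t_j\le C\{(h^s/\delta)^p+n^{-2/5}\}.\tag{13}
$$
If $I$ is active, every $I'\supset I$ satisfies $\nu_{I'}<n|I'|^{sp+1}/\delta^p$. The first bound in (7) then gives
$$
\bar f_{I'}\,P(I\text{ active})^{1/2}\le C\{(|I'|^s/\delta)^p+1/(n|I'|)\}.
$$
If $h\ge n^{-3/5}$, take $I'=I$. Otherwise take $I'$ with $n^{-3/5}\le|I'|<2n^{-3/5}$. In that case $\bar f_I\le C(\bar f_{I'}+n^{-3/5})$ by (4). Also $\delta\ge\rho\ge n^{-2s/5}$, so $(|I'|^s/\delta)^p\le Cn^{-2/5}$. This proves (13).

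We split $t_j$ according to (13). Since $\delta=2^{-sj^*}$ and $0<\vartheta<sp/2$, the first part contributes at most
$$
C\sum_j2^{\eta|j-j^*|}\,n^{-1}2^{j\vartheta}\min\{1,2^{-(j-j^*)sp/2}\}\le Cn^{-1}\delta^{-\vartheta/s}=C\delta^p(\rho/\delta)^{2+1/(2s)}.
$$
With $h_0=\delta^{p/(s(p-1))}$, (11) shows that the second part contributes at most
$$
C(\ln n)^pn^{-6/5}h_0^{-\vartheta}=C(\ln n)^p\,\delta^p\,n^{-6/5}h_0^{-s-1/2}.
$$
Since $\delta\ge\rho$ and $s\ge1$,
$$
h_0^{-s-1/2}\le n^{p(2s+1)/((p-1)(4s+1))}\le n^{3p/(5(p-1))}.
$$
The last exponent is below $6/5$ because $p>2$. The second part is therefore at most $C\delta^pn^{-c}$. □

**Lemma 7.** *Estimate* (C) *holds.*

**Proof.** We may now use (4) and (5) with $r$ in place of $s$.

*The leaf layers.* The leaves are determined by subsample $0$, while $g$ uses subsample $-1$. For $x\in J$ and $a\in\{2,q\}$, Rosenthal's inequality bounds the conditional expectation of $|g(x)-P_Jf(x)|^a$ given subsample $0$ by
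$$
C(n|J|)^{-a}\{(n\mu_J)^{a/2}+n\mu_J\}\le Ce_J^aZ_J(1+Z_J)^q.
$$
By Lemma 4, these layers contribute at most $C\delta^p\int f\,\mathrm E(1+Z)^q\le C\delta^p$ to $\mathrm E\bar S$.

*The active layers.* Since $|d_I|\le C|I|^r\le C\sigma_I$, each term of degree $q$ is bounded by a constant times the corresponding term of degree $k$. It suffices to prove
$$
\mathrm E\sum_{I\text{ active}}w_I\,\varepsilon_I^{p-k}\int_Id_I^k\le C\delta^p.\tag{14}
$$

Let $I$ lie in the leaf $J$ and have length $h=2^{-j}=2^{-l}|J|$. By (4) and $m_J\ge1$,
$$
m_I+2n\mu_I\le C2^{-l}m_J(1+Z_J).
$$
Put $Y_I=(1+\nu_I-2n\mu_I-m_I)_+$. As $(nh\sigma_I)^2=\max\{m_I,1+\nu_I\}$, we obtain
$$
\sigma_I^2\le C2^le_J^2(1+Z_J)+Y_I/(nh)^2 .
$$
If $|J|=H$, then $2^{l/2}e_J\le1/(nh)$. In all cases $\varepsilon_I\le h^s\le h$. With $\zeta_j=\min\{1/(nh),h\}$, it follows that
$$
\begin{aligned}
\varepsilon_I^{p-k}\le{}&C\,1_{|J|>H}(1+Z_J)^p(2^{l/2}e_J)^{p-k}\\
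&+C\zeta_j^{p-k}\big[1_{|J|=H}(1+Z_J)^p+1_{Y_I>0}(1+Y_I)^p\big].
\end{aligned}\tag{15}
$$

For the first term of (15), use $w_I\le2^{\eta l}$ and $\int_Id_I^k\le Ch^{rk+1}$. Its contribution to (14) is at most
$$
C\,\mathrm E\sum_{J\text{ leaf},\ |J|>H}(1+Z_J^p)\,e_J^p|J|\sum_{l\ge0}2^{l(\eta+(p-k)/2-rk)}.
$$
By (6) and $r\ge1$, we have $(p-k)/2-rk\le(p-3k)/2<0$. The series converges, and Lemma 4 bounds the whole expression by $C\delta^p$.

For the second term of (15), use $w_I\le2^{\eta|j-i|}$ and $\int_Id_I^k\le Ch^{r(k-1)}\mu_I$. By the second bound in (7),
$$
\mathrm E\,1_{Y_I>0}(1+Y_I)^p\le C\,\mathrm Ee^{1+\nu_I-2n\mu_I-m_I}\le Ce^{-m_I}.
$$
The other term in the bracket has bounded expectation by Lemma 4, and it occurs only if $j\ge i$, in which case $m_I\le1$. Since $m_I=2^{(2r+2)(i-j)}$, the contribution to (14) is at most
$$
C\sum_j2^{\eta|j-i|}\beta_j\exp\{-2^{(2r+2)(i-j)}\},\qquad\beta_j=\zeta_j^{p-k}2^{-jr(k-1)}.\tag{16}
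$$

The bound $\zeta_j\le1/(nh)$ gives
$$
\beta_j\le\tau^{p-1}2^{(j-i)(p-k-r(k-1))}.\tag{17}
$$
For $j<i$ this is at most $\delta^p2^{C(i-j)}$, and the exponential factor makes these terms of (16) sum to at most $C\delta^p$. For $j\ge i$ it is enough to show that
$$
\beta_j\le\delta^p2^{-c(j-i)}\qquad\text{with }c=c(p)>0.\tag{18}
$$

If $p<3$, then $k=2$, and (17) gives (18) with $c=3-p$.

Let $p\ge3$, and regard $j$ as a real variable. The function $\log\beta_j$ is linear on $[i,j_1]$, where $j_1=\frac12\log n$, and has slope at most $-1$ beyond $j_1$. At the left endpoint, $\beta_i=\tau^{p-1}\le\delta^p$. At the right endpoint,
$$
\beta_{j_1}=n^{-(p-k+r(k-1))/2}\le n^{-(p+r-2)/2}.
$$
Moreover,
$$
\frac{p+r-2}{2}-\frac{pr}{2r+1}=\frac{(2r-1)(r-1)+p-3}{4r+2}\ge\frac{r-1}{4r+4}=\frac{j_1-i}{2\log n}.
$$
Thus $\beta_{j_1}\le\delta^p2^{-(j_1-i)/2}$, and (18) holds with $c=1/2$. This proves (14). □

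Theorem 3 follows from Lemmas 3 and 5–7. □

### 5.6. Proof of Corollary 1

For each integer $M\ge s$, take the ball of Theorem 2 or Theorem 3 with $\alpha2^{-M}$ in place of $\alpha$. It has the required coverage for $N\ge N_M$, where $N_M$ does not depend on $r$ or $L'$. Among the balls with $M\le N$ and $N_M\le N$, select one of smallest radius.

By the union bound, the selected ball is honest. For fixed $r$ and large $N$, its radius is at most that of the ball with $M=\lceil r\rceil$, which satisfies the upper bound in (2). □
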